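# Worst-Case Regret Constants for Shortest Path Interdiction with Path-Only Feedback

Claude

*Autonomous unpublished manuscript*

Borrero, Sauré and Vidal-Romero showed that an interdictor who sees only the evader's route can attain logarithmic regret when the law of the cost scenarios is identifiable. We ask how large the coefficient of $\log T$ can be over all identifiable scenario sets, with payoffs in $[0,1]$, optimality gaps bounded away from zero, and ties broken by a fixed priority order. On $n$ parallel arcs it is polynomial in $n$ for budgets $K\le2$, and its worst case is $\exp(\Theta(n^{K-1}))$ for each fixed $K\ge3$. The lower bound holds on every network with $n$ arc-disjoint routes and no more, and it needs no rare scenarios. It also forces every policy to incur linear regret, under one of two laws, over an equally long horizon. On series-parallel networks the coefficient can be doubly exponential in the number of arcs already at $K=1$, using exponentially many scenarios, and no network is worse than doubly exponential.

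*Key words:* network interdiction, regret lower bounds, partial monitoring, random utility

## 1. Introduction

**Motivation and Objective.** Borrero, Sauré and Vidal-Romero (henceforth BSV) study an interdictor who repeatedly blocks arcs and observes only the path that an informed evader takes. They prove that consistent policies incur regret at least $(\kappa^*(p)-o(1))\log T$, where $p$ is the scenario law. They also show that their Identifying-Exploration Greedy policy (IE-Greedy) has regret $O(\log T)$ on identifiable instances.

Both coefficients depend on the instance. That of IE-Greedy contains the inverse square of a singular value of the observation matrix, and BSV regard the policy as conservative because it estimates the whole law. We determine how much of this dependence a better policy could remove in the worst case.

**Model and Research Question.** We keep the model of BSV, fix the network and the budget, and let the scenario set vary. The feedback is not arbitrary, because one cost vector must explain the evader's responses to all interdictions. Does this constraint make identifiable instances learnable in reasonable time?

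**Main Contributions.** Let $\Lambda$ be the largest value of $\kappa^*(p)$ times the squared optimality gap, over identifiable instances with payoffs in $[0,1]$ and priority tie-breaking. Table 1 collects our bounds.

**Table 1.** Order of $\log\Lambda$ as the network grows. Here $N=\max_{i\le K-1}\binom ni$.

| Network | Budget | $\log\Lambda$ | Section |
|---|---|---|---|
| $n$ parallel arcs | $K\le2$ | $O(\log n)$ | 4 |
| $n$ parallel arcs | fixed $K\ge3$ | $\Theta(n^{K-1})$ | 4, 5 |
| $n$ parallel arcs | $3\le K<n$ | $N^{1+o(1)}$ | 4, 5 |
| Every network of connectivity $n$ | $3\le K<n$ | $\Omega(N)$ | 5 |
| Worst network with at most $\alpha$ arcs | $K=1$ | $2^{\Theta(\alpha)}$ | 6 |

First, we bound the conditioning of every identifiable instance on parallel arcs. The exponent is the dimension of a cycle space, which is zero for $K\le2$. For fixed $K\ge3$ it has order $n^{K-1}$, although there are order $n^K$ actions and order $n^{K+1}$ observable probabilities.

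Second, we match this exponent with an explicit construction that embeds in every network of the same connectivity. With 19 arcs, budget three and 487 scenarios, it gives $\kappa^*(p)>2\cdot10^{18}$. With full feedback, the same instance admits regret below $2\cdot10^5$ at every horizon.

Third, we show that a small budget gives no such protection on general networks. At $K=1$, series-parallel networks already reach the doubly exponential ceiling.

**Main Takeaways.** The conditioning factor in the guarantee for IE-Greedy is a cost of the problem itself. On parallel arcs with fixed $K\ge3$, no consistent policy improves the order of its worst-case exponent. A rank test for identifiability therefore does not show that probing will pay off within a realistic horizon.

**Organization of the Manuscript.** Section 2 discusses earlier work and Section 3 sets up the model. Sections 4–6 present the three results, and Section 7 lists what remains open. The Electronic Companion contains the proofs.

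**Notation.** We write $[n]=\{1,\dots,n\}$, $e_k$ for a unit vector, and $\mathbf 1$ for the vector of ones. The positive and negative parts of $v$ are $v^+$ and $v^-$. Relative entropy is denoted by $\mathrm{KL}$.

## 2. Literature Review

**Sequential Interdiction.** Borrero et al. (2016) and Yang et al. (2021) study the learning of deterministic costs from an evader's responses. Borrero et al. (2025) treat random costs that are observed along the chosen path. The closest work is BSV, from which we take the model, the constant $\kappa^*$ and the policy. They do not study how the constants grow with the network or the budget.

**Partial Monitoring.** Bartók et al. (2014) classify finite games by their dependence on the horizon, and Komiyama et al. (2015) treat the logarithmic coefficient. For observable games with $k$ actions and $m$ outcomes, Lattimore and Szepesvári (2019) bound the size of loss estimators by $m^{1/2}(1+k)^{m/2}$. They expect exponential dependence on $m$ to be necessary for general games. BSV use a related determinant estimate in their Appendix D. On parallel arcs with fixed $K$, these estimates give $\exp(O(n^{K+1}\log n))$. They show neither the threshold at $K=3$ nor the correct exponent.

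**Random Utility and Ill-Conditioned Matrices.** An evader on parallel arcs is a random utility maximizer whose menu is chosen by the interdictor. We use the inversion formula of Block and Marschak (1960) and Falmagne (1978), in the flow form due to Fiorini (2004). Turansick (2022) and Chambers and Turansick (2024) study exact identification through this flow, the latter by counting independent cycles. Our question is how stable identification is.

Ill-conditioned binary matrices are classical (Graham and Sloane 1984, Alon and Vu 1997), and repeated doubling is a standard way to build them. The contrast between two and three margins is also familiar from transportation problems (De Loera and Onn 2006). Our construction has to realize doubling through shortest-path responses, and to repeat it as often as the upper bound permits. For $K>3$ it uses a Gray code of Mütze and Su (2017).

## 3. Model Formulation

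**Model Primitives.** A network $G$ is a directed multigraph with arc set $A$, a source and a sink. Its *connectivity* $n$ is the largest number of arc-disjoint source–sink paths. The action set is $\mathcal B=\{B\subseteq A:|B|\le K\}$, where $1\le K\le n-1$, so some path always survives. The network of $n$ parallel arcs is denoted by $\Pi_n$.

An *instance* lists known cost vectors $c_1,\dots,c_m\in\mathbb R_+^A$. In each period the interdictor chooses $B$, and a scenario $k$ is drawn independently from an unknown law $p$. Every law on $[m]$ is allowed.

**Evader's Response and Feedback.** The evader takes a $c_k$-shortest path avoiding $B$. We assume that ties are broken by a fixed priority order on paths. The cost $r_{B,k}$ of the path is the interdictor's payoff, and we normalize to $r_{B,k}\in[0,1]$.

Only the path is observed. Its law is $M_Bp$, where column $k$ of the binary matrix $M_B$ marks the path taken in scenario $k$. The instance is *identifiable* if $M_Bv=0$ for all $B$ implies $v=0$.

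**Policies and Regret.** Let $\Delta_B(p)=\max_{B'}r_{B'}^\top p-r_B^\top p$. Let $\mathcal B^*(p)$ be the set of actions with zero gap, and let $\Delta_{\min}(p)$ be the smallest positive gap (zero if there is none). The regret $\mathcal R(T,p)$ of a policy is the expected sum of the gaps of its first $T$ actions. A policy is *consistent* if its regret is $o(T^\epsilon)$ for all $p$ and all $\epsilon>0$.

**The Lower-Bound Constant.** Put $I_B(p,q)=\mathrm{KL}(M_Bp\,\|\,M_Bq)$. Let $\mathcal Q(p)$ consist of the laws $q$ with $\mathcal B^*(q)\cap\mathcal B^*(p)=\emptyset$ for which the numbers $I_B(p,q)$ are finite, vanish on $\mathcal B^*(p)$, and are not all zero. BSV define

$$\kappa^*(p)=\inf\Big\{\sum_Bx_B\Delta_B(p):\ x\ge0,\ \ \sum_Bx_BI_B(p,q)\ge1\ \ \forall q\in\mathcal Q(p)\Big\}.\tag{1}$$

Their Corollary 1 states that consistent policies satisfy $\liminf_T\mathcal R(T,p)/\log T\ge\kappa^*(p)$. We study

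$$\Lambda(G,K)=\sup\ \Delta_{\min}(p)^2\,\kappa^*(p),$$

where the supremum ranges over identifiable instances on $G$ and laws $p$. The factor $\Delta_{\min}(p)^2$ discounts difficulty caused by nearly tied actions. Our lower bounds exclude such ties altogether, and they exclude rare scenarios as well.

**Definition 1 (Hard pair).** Two laws $p,q$ of an identifiable instance form an *$H$-hard pair* if

1. every scenario has probability at least $1/(2m)$ under both laws;
2. $\mathcal B^*(p)\cap\mathcal B^*(q)=\emptyset$, and $\Delta_{\min}(p),\Delta_{\min}(q)\ge1/100$;
3. $I_B(p,q)=0$ for $B\in\mathcal B^*(p)$, and $I_B(p,q)\le1/(100H)$ for all $B$.

**Lemma 1 (Regret on a Hard Pair).** *If $(p,q)$ is $H$-hard, then $\kappa^*(p)\ge H$. Moreover, for every policy and every $T$,*

$$\max\{\mathcal R(T,p),\mathcal R(T,q)\}\ge\min\{H,\ T/2200\}.$$

The second bound needs no consistency. It applies even to a policy that is told $T$, $p$ and $q$.

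## 4. An Upper Bound on Parallel Networks

### 4.1. Scenarios as Flows

Label the arcs of $\Pi_n$ by $[n]$. A scenario ranks them from cheapest to dearest, and the evader takes the first unblocked one.

Consider the directed graph on the subsets of $[n]$ with an *edge* $(R,x)$ from $R$ to $R\cup\{x\}$ for each $x\notin R$. The *level* of this edge is $|R|$. The initial segments of a ranking trace a path in this graph. The *flow matrix* $\Phi$ has a row for each edge of level at most $K$, and its column $k$ marks the edges traced by scenario $k$.

Arc $x\notin B$ is chosen exactly when all arcs ranked before it lie in $B$. This fact and Möbius inversion give

$$(M_Bv)_x=\sum_{R\subseteq B}(\Phi v)_{R,x},\qquad(\Phi v)_{R,x}=\sum_{B\subseteq R}(-1)^{|R\setminus B|}(M_Bv)_x,\tag{2}$$

where $(M_Bv)_x=0$ if $x$ is never chosen under $B$. Thus an instance is identifiable if and only if $\Phi$ is injective.

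### 4.2. Conditioning and Regret

The two highest levels of $\Phi$ form the incidence matrix of a bipartite graph, which can be eliminated at little cost. What remains lies in a cycle space of dimension

$$D=\sum_{i=2}^{K-1}(i-1)\binom ni .$$

**Proposition 1 (Stability of Identification).** *On every identifiable instance on $\Pi_n$, all $v\in\mathbb R^m$ satisfy $\|v\|_1\le2K(4K^2)^D\|\Phi v\|_1$.*

**Theorem 1 (Upper Bound on Parallel Arcs).** *For $1\le K\le n-1$,*

$$\Lambda(\Pi_n,K)\le\bar\Lambda:=8K^2(2n+1)^{2K}(4K^2)^{2D}.$$

*In particular, $\Lambda(\Pi_n,K)=O(n^{2K})$ for $K\le2$. Moreover, suppose an instance on $\Pi_n$ is identifiable and $\Delta_{\min}(p)\ge\Delta>0$. Then IE-Greedy with exploration set $\mathcal B$ and multiplier $\beta=2n^3|\mathcal B|^2\bar\Lambda/\Delta^2$ satisfies $\limsup_T\mathcal R(T,p)/\log T\le\beta|\mathcal B|$.*

## 5. A Lower Bound on Every Network

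We construct rankings with an injective flow matrix that nearly annihilates a vector of constant norm. Fix an integer $j$ with $3\le j\le K$. Arc $n$ is held in reserve, so all sets in Sections 5.1 and 5.2 are subsets of $[n-1]$.

### 5.1. Swaps and Relays

For a set $F$ of size $j-1$, let $F^+$ list it in increasing order. Let $F^-$ be the same list with the last two entries exchanged. The *swap* $\delta_F$ is the edge indicator of the path traced by $F^+$ minus that of the path traced by $F^-$.

A swap has two nonzero entries on level $j-3$ and two on level $j-2$. The latter two edges end at $F$, so swaps of distinct sets are linearly independent.

A *relay* consists of a $j$-set $S$, called its *support*, and distinct $(j-1)$-subsets $F_1,\dots,F_t$ of $S$, where $1\le t\le3$. We call $F_1$ the *input* and the others *outputs*. Set $\varepsilon_1=-$ and $\varepsilon_i=+$ for $i>1$. Choose distinct arcs $x_1,\dots,x_t\in[n-1]\setminus S$, with indices read cyclically. The relay contributes the $2t$ rankings

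$$\xi_i=(F_i^{\varepsilon_i},\ S\setminus F_i,\ x_i,\ \dots),\qquad\xi_i'=(F_i^{-\varepsilon_i},\ S\setminus F_i,\ x_{i+1},\ \dots),\qquad i\in[t],$$

where the remaining arcs follow in increasing order. Its *relay vector* is $z=\sum_i(e_{\xi_i}-e_{\xi_i'})$.

**Lemma 2 (Relays).** *A relay vector satisfies $\Phi z=-\delta_{F_1}+\sum_{i>1}\delta_{F_i}$. If the scenarios are the rankings of relays with distinct supports, then every vector in $\ker\Phi$ is a linear combination of relay vectors.*

### 5.2. The Doubling Ladder

One relay splits a swap into two, and two more relays carry both to a common set. The net effect of these three relays is $2\delta_{F'}-\delta_F$, and we call them a *stage*. Chaining stages without reusing a support or an input gives the following result.

**Proposition 2 (Doubling Ladder).** *Let $u\ge2$ be even and $n\ge3u+1$. If $j>3$, assume also that $n-1-3u\ge2j-5$. Let $L$ be an integer with*

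$$1\le L\le(u^2-1)\binom{n-1-3u}{j-3}.$$

*There is a list of at most $18L$ rankings (exactly $14L-4$ if $j=3$), each ending in arc $n$, whose flow matrix is injective. There are also a vector $v$, a ranking $k^*$ and a $(j-1)$-set $E$ such that*

$$\mathbf 1^\top v=0,\qquad\|v\|_1\le36,\qquad v_{k^*}=1,\qquad\Phi v=-2^{1-L}\delta_E.\tag{3}$$

*One of the rankings begins with $E^-$.*

### 5.3. From the Ladder to Regret

We next choose costs so that moving the law along $v$ changes the optimal action. We then place these costs on a minimum cut of the given network. Recall that $N=\max_{i\le K-1}\binom ni$.

**Theorem 2 (Lower Bound on Every Network).** *Let $G$ have connectivity $n$, let $3\le K\le n-1$, and fix any priority order.*

*(a) For each ladder in Proposition 2, there is an identifiable instance on $G$ with a $(4^L/m)$-hard pair, where $m$ is one more than the number of rankings.*

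*(b) If $n\ge24$, there is an identifiable instance on $G$ with an $\exp(cN)$-hard pair, where $c>0$ is an absolute constant. Hence $\Lambda(G,K)\ge10^{-4}\exp(cN)$.*

**Corollary 1 (Order of the Worst Case).** *For each fixed $K\ge3$, $\log\Lambda(\Pi_n,K)=\Theta(n^{K-1})$ as $n\to\infty$. Uniformly over $3\le K\le n-1$, $\log\Lambda(\Pi_n,K)=N^{1+o(1)}$.*

For $K\ge n/2$, the worst case on parallel arcs is therefore $\exp(2^{(1+o(1))n})$.

**Example 1.** Take $\Pi_{19}$ with $K=j=3$, $u=6$ and $L=35$. There are $1{,}160$ actions and $487$ scenarios, and

$$\kappa^*(p)\ge2^{70}/487>2\cdot10^{18}.$$

Suppose instead that scenarios are observed and the interdictor plays the empirically best action. By Hoeffding's inequality, it errs after $t$ observations with probability at most $|\mathcal B|\exp(-t/20000)$. Its total regret under either law of the pair is then at most $1+20000(1+\log|\mathcal B|)<2\cdot10^5$.

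**Remark 1.** On $\Pi_n$, the costs within each scenario of our instance differ by at least $1/(800n)$. Perturbations smaller than half this amount leave every observation matrix unchanged, so the ill-conditioning survives them.

**Remark 2.** With $K=n-1$ every menu is observed. The construction then gives an identified random utility model containing two laws at total variation distance at least $1/40$ whose choice probabilities all agree to within $\exp(-\Omega(2^n/\sqrt n))$. By Proposition 1 and (2), this cannot be pushed below $\exp(-O(n2^n\log n))$.

BSV also raise the prospect of an evader who conceals the law. On the ladder instance, concealment is almost free.

**Corollary 2 (Concealment).** *Consider the instance of Theorem 2(a) on $\Pi_n$. Under $q$, the evader can reproduce every path law $M_Bp$ by taking its second-best route with probability at most $2^{-L}/20$ per period. For every policy and every $T$, the expected sum of gaps is then at least $T/200$, either under $p$ or under $q$ with this evader.*

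## 6. Unit Budget on Series-Parallel Networks

The ladder with $j=3$ needs only three ways of partitioning the scenarios. A general network can display three such partitions with a budget of one, and each can have exponentially many classes.

A *chain* consists of $\ell$ pairs of parallel arcs in series, so it has $2^\ell$ routes. The series-parallel network $G_\ell$ has $6\ell+4$ arcs:

- two parallel arcs $g,h$ from the source to a node $w_3$;
- an arc $b$ from $w_3$ to $w_2$, and an arc $a$ from $w_2$ to $w_1$;
- for $i=1,2,3$, a chain $C_i$ from $w_i$ to the sink.

**Theorem 3 (Doubly Exponential Constants).** *Let $\ell\ge4$, $K=1$ and $L=\lfloor2^\ell/14\rfloor$. There is an identifiable instance on $G_\ell$ with $m\le2^\ell$ scenarios and a $(4^L/m)$-hard pair. Conversely, every network and budget satisfy $\Lambda(G,K)\le\exp(2^{O(|A|)})$.*

In this instance only the action $\{a\}$ separates the two laws, and it pays less than $\{b\}$ in every scenario. The instance thus has dominated information in the sense of BSV.

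## 7. Concluding Remarks

Identifiability gives logarithmic regret, but the coefficient can be so large that regret stays linear over any practical horizon. On parallel arcs this first happens at budget three, and the exponent has order $n^{K-1}$ for each fixed $K\ge3$.

Three limitations should be noted. When $K$ grows, our upper and lower exponents differ by a factor $O(K^2\log K)$. The doubly exponential bounds are measured in the size of the network; in the number of scenarios they are singly exponential. Finally, the scenario sets are designed, and we make no claim about typical ones. It remains open which networks other than parallel ones have polynomial $\Lambda$ for $K\le2$.

## References

Alon N, Vu VH (1997) Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory A* 79(1):133–160.

Bartók G, Foster DP, Pál D, Rakhlin A, Szepesvári C (2014) Partial monitoring—classification, regret bounds, and algorithms. *Mathematics of Operations Research* 39(4):967–997.

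Block HD, Marschak J (1960) Random orderings and stochastic theories of responses. *Contributions to Probability and Statistics* (Stanford University Press).

Borrero JS, Prokopyev OA, Sauré D (2016) Sequential shortest path interdiction with incomplete information. *Decision Analysis* 13(1):68–98.

Borrero JS, Sauré D, Trigo N (2025) Optimal sequential stochastic shortest path interdiction. *European Journal of Operational Research* 326(3):641–655.

Borrero JS, Sauré D, Vidal-Romero I. Stochastic shortest path interdiction with path-only feedback. Manuscript.

Chambers CP, Turansick C (2024) The limits of identification in discrete choice. Preprint.

De Loera JA, Onn S (2006) All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization* 17(3):806–821.

Falmagne JC (1978) A representation theorem for finite random scale systems. *Journal of Mathematical Psychology* 18(1):52–72.

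Fiorini S (2004) A short proof of a theorem of Falmagne. *Journal of Mathematical Psychology* 48(1):80–82.

Graham RL, Sloane NJA (1984) Anti-Hadamard matrices. *Linear Algebra and its Applications* 62:113–137.

Komiyama J, Honda J, Nakagawa H (2015) Regret lower bound and optimal algorithm in finite stochastic partial monitoring. *Advances in Neural Information Processing Systems* 28.

Lattimore T, Szepesvári C (2019) An information-theoretic approach to minimax regret in partial monitoring. *Conference on Learning Theory*. arXiv:1902.00470.

Lattimore T, Szepesvári C (2020) *Bandit Algorithms* (Cambridge University Press).

Mütze T, Su P (2017) Bipartite Kneser graphs are Hamiltonian. *Combinatorica* 37:1207–1219. arXiv:1503.09175.

Turansick C (2022) Identification in the random utility model. *Journal of Economic Theory* 203:105489.

Yang J, Borrero JS, Prokopyev OA, Sauré D (2021) Sequential shortest path interdiction with incomplete information and limited feedback. *Decision Analysis* 18(3):218–244.

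# Electronic Companion: Proofs

## Appendix A: Proof of the Hard-Pair Bound

**Proof of Lemma 1.** Conditions 2 and 3 of Definition 1 give $I_B(p,q)\le\Delta_B(p)/H$ for every $B$. Since $p\ne q$, identifiability makes some $I_B(p,q)$ positive, so $q\in\mathcal Q(p)$. Every feasible $x$ in (1) therefore satisfies $1\le\sum_Bx_B\Delta_B(p)/H$. Hence $\kappa^*(p)\ge H$.

By the divergence decomposition (Lattimore and Szepesvári 2020, Lemma 15.1), the relative entropy between the history laws under $p$ and $q$ is the $p$-expected sum of $I_B(p,q)$ over the actions played. It is thus at most $\mathcal R(T,p)/H$.

Let $\mathcal A$ be the event that at most $T/2$ plays belong to $\mathcal B^*(p)$. Then $\mathcal R(T,p)\ge T\,\mathbb P_p(\mathcal A)/200$ and $\mathcal R(T,q)\ge T\,\mathbb P_q(\mathcal A^c)/200$. The Bretagnolle–Huber inequality (ibid., Theorem 14.2) states that $P(\mathcal A)+Q(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. Consequently,

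$$\mathcal R(T,p)+\mathcal R(T,q)\ge\frac T{400}\exp\big(-\mathcal R(T,p)/H\big).$$

If $\mathcal R(T,p)\le H$, the larger regret is at least $T/(800e)>T/2200$. ∎

## Appendix B: Proofs for the Upper Bound

**Proof of Proposition 1.** Let $\Phi_{\rm top}$ consist of the rows of levels $K-1$ and $K$, and let $\Phi_{\rm low}$ consist of the other rows.

*Step 1 (The Bipartite Graph).* Form a bipartite multigraph whose vertices are the rows of $\Phi_{\rm top}$. Each scenario is a link joining the two rows in which its column is nonzero. Those two rows are edges that meet at the scenario's set of $K$ cheapest arcs. Each component therefore belongs to a single $K$-set, and has at most $K$ vertices of level $K-1$. It follows that simple paths and cycles have at most $2K$ links.

*Step 2 (Removing a Forest).* Choose a spanning forest, and let $d$ be the number of links outside it. Each such link closes an even cycle. Let the columns of $Z$ be the $d$ alternating $\pm1$ vectors on these cycles. Then $Z$ is injective, $\Phi_{\rm top}Z=0$, and each column of $Z$ has $\ell_1$ norm at most $2K$. Write $v=Zy+w$ with $w$ supported on the forest.

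Root each tree. For a forest link $k$, sum the entries of $\Phi_{\rm top}w$ over the vertices below $k$, with opposite signs on the two levels. Every other link cancels, leaving $\pm w_k$. Each vertex lies below at most $2K$ links, and $\Phi_{\rm top}w=\Phi_{\rm top}v$. Hence

$$\|w\|_1\le2K\|\Phi_{\rm top}v\|_1.\tag{EC.1}$$

If $d=0$, this proves the claim. Assume from now on that $d\ge1$.

*Step 3 (Counting Cycles).* The integer matrix $C=\Phi_{\rm low}Z$ is injective, because $\Phi$ and $Z$ are injective and $\Phi_{\rm top}Z=0$.

Let $z$ be a column of $Z$. The signed flow $\Phi z$ is conserved at every set of size $1,\dots,K-1$. It is also conserved at $\emptyset$, since $\mathbf 1^\top z=0$, and it vanishes on level $K-1$. Thus the columns of $C$ are circulations on the connected graph of subsets of size at most $K-1$. The dimension of the circulation space is the number of edges minus the number of vertices plus one, so

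$$d\le\sum_{i=1}^{K-1}i\binom ni-\sum_{i=0}^{K-1}\binom ni+1=D.$$

*Step 4 (Determinants).* Each column of $\Phi_{\rm low}$ has $K-1$ ones, so each column of $C$ has $\ell_1$ norm at most $2K^2$. By (EC.1),

$$\|Cy\|_1\le\|\Phi_{\rm low}v\|_1+(K-1)\|w\|_1\le2K^2\|\Phi v\|_1.$$

Choose $d$ independent rows of $C$. Their determinant is a nonzero integer, so Cramer's rule and Hadamard's inequality give

$$|y_i|\le(2K^2)^{d-1}\|Cy\|_1\le(2K^2)^d\|\Phi v\|_1.$$

Since $d+1\le2^d$ and $d\le D$,

$$\|v\|_1\le2K\big(d(2K^2)^d+1\big)\|\Phi v\|_1\le2K(4K^2)^D\|\Phi v\|_1.\qquad∎$$

**Proof of Theorem 1.** Put $\Gamma=2K(4K^2)^D$ and $\omega_B=|\{R\in\mathcal B:R\supseteq B\}|$. Let $W=\sum_B\omega_B=\sum_{i\le K}2^i\binom ni$. Then $W\le(2n+1)^K$, so $2\Gamma^2W^2\le\bar\Lambda$. Proposition 1 and (2) yield

$$\|v\|_1\le\Gamma\sum_B\omega_B\|M_Bv\|_1.\tag{EC.2}$$

*Step 1 (A Feasible Allocation).* If $\mathcal Q(p)$ is empty, then $\kappa^*(p)=0$. Otherwise take $q\in\mathcal Q(p)$, $B^*\in\mathcal B^*(p)$ and $B'\in\mathcal B^*(q)$. Since $B'$ is suboptimal under $p$ and optimal under $q$,

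$$0<\Delta_{\min}(p)\le(r_{B^*}-r_{B'})^\top(p-q)\le\|p-q\|_1.\tag{EC.3}$$

Applying (EC.2), Cauchy–Schwarz and Pinsker's inequality gives

$$\Delta_{\min}(p)^2\le2\Gamma^2W\sum_B\omega_BI_B(p,q).$$

So $x_B=2\Gamma^2W\omega_B/\Delta_{\min}(p)^2$ is feasible in (1). All gaps are at most one, and therefore $\Delta_{\min}(p)^2\kappa^*(p)\le\bar\Lambda$.

*Step 2 (The Policy).* We may assume $m\ge2$, since with one scenario only forced exploration incurs regret. Let $\sigma^2$ be the minimum of $\sum_B\|M_Bv\|_2^2$ over Euclidean unit vectors with $\mathbf 1^\top v=0$. Let $s_{\max}$ be the largest number of paths observable under one action, and let $\rho=\max_{B,B'}\|r_B-r_{B'}\|_2$. Theorem 2 of BSV gives regret at most $\lceil\beta\log T\rceil\sum_B\Delta_B(p)+O(1)$ whenever

$$\beta>\frac{2s_{\max}|\mathcal B|\rho^2}{\sigma^2\Delta_{\min}(p)^2}.$$

Here $s_{\max}\le n$ and $\rho^2\le m$, and identifiability gives $m\le n|\mathcal B|$. By (EC.2), $\sigma^{-2}\le n\Gamma^2W^2\le n\bar\Lambda/2$. The threshold is therefore at most $n^3|\mathcal B|^2\bar\Lambda/\Delta^2$, which is less than $\beta$. ∎

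## Appendix C: Proofs for the Lower Bound

**Proof of Lemma 2.** The rankings $\xi_i$ and $\xi_i'$ share their edge of level $j-1$. The rankings $\xi_i'$ and $\xi_{i+1}$ share all edges of level at least $j$. These levels cancel in $\Phi z$, and the lower levels contribute $\sum_i\varepsilon_i\delta_{F_i}$.

Now let the supports be distinct, and let $\Phi v=0$. The edge from $F_i$ to $S$ is used only by $\xi_i$ and $\xi_i'$. The edge $(S,x_{i+1})$ is used only by $\xi_i'$ and $\xi_{i+1}$. Both edges index rows of $\Phi$, because $j\le K$. Hence $v_{\xi_i}=-v_{\xi_i'}=v_{\xi_{i+1}}$, so on each relay $v$ is a multiple of the relay vector. ∎

**Proof of Proposition 2.** Fix disjoint $u$-sets $U_1,U_2,U_3\subseteq[n-1]$. Let $U$ be their union and $O=[n-1]\setminus U$. The hypotheses give $n-1\ge j+3$, so every relay has enough arcs $x_i$ available.

*Step 1 (The Case $j=3$).* Since $u$ is even, the complete bipartite graph between $U_1$ and $U_2$ has an Euler tour $y_0,y_1,\dots,y_{u^2}$. Color its edges properly with the elements of $U_3$, using a Latin square. Let $g_i$ be the color of $\{y_i,y_{i+1}\}$. A vertex and a color determine an edge, so no two of the triangles $\{y_i,y_{i+1},g_i\}$, $0\le i<u^2$, share a side.

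For each $i=0,\dots,u^2-2$, form a stage from the following relays, in this order.

| Support | Input | Outputs |
|---|---|---|
| $\{y_i,y_{i+1},g_i\}$ | $\{y_i,g_i\}$ | $\{y_i,y_{i+1}\}$, $\{y_{i+1},g_i\}$ |
| $\{y_i,y_{i+1},g_{i+1}\}$ | $\{y_i,y_{i+1}\}$ | $\{y_{i+1},g_{i+1}\}$ |
| $\{y_{i+1},g_i,g_{i+1}\}$ | $\{y_{i+1},g_i\}$ | $\{y_{i+1},g_{i+1}\}$ |

The stage has $6+4+4=14$ rankings. By Lemma 2, the sum of its relay vectors has flow $2\delta_{\{y_{i+1},g_{i+1}\}}-\delta_{\{y_i,g_i\}}$. The whole sequence has two properties:

- **(P1)** The supports are distinct.
- **(P2)** The inputs and the final output are all distinct. Every output is either the final output or the input of a later relay.

For (P1), a support of the first or second kind contains exactly one tour edge, which determines $i$. These two kinds differ because $g_i\ne g_{i+1}$. A support of the third kind contains a vertex and two colors, which determine tour edges $i$ and $i+1$.

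For (P2), the inputs of a stage are the three sides of its triangle. The final output is a side of the last triangle, which has no stage of its own. The claim about outputs can be read from the table.

*Step 2 (Larger $j$).* Put $s=j-3\ge1$. We use Theorem 9 of Mütze and Su (2017): when $|O|\ge2s+1$, the inclusion graph between the $s$-subsets and $(s+1)$-subsets of $O$ has a cycle through all $s$-subsets. We can therefore list the $s$-subsets as $R_1,R_2,\dots$ so that the unions $R_{r-1}\cup R_r$ are distinct sets of size $s+1$.

For each $r$, take a copy of the sequence from Step 1. For $r>1$, relabel it by a permutation of $U$ so that its first input is the final output $P$ of copy $r-1$. Then add $R_r$ to every set of copy $r$. Before each copy $r>1$, insert a relay with

$$\text{support }R_{r-1}\cup R_r\cup P,\qquad\text{input }R_{r-1}\cup P,\qquad\text{output }R_r\cup P.$$

Count its four rankings as part of the next stage.

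Supports within copy $r$ meet $O$ in $R_r$, while the inserted supports meet $O$ in distinct $(s+1)$-sets. Thus (P1) persists. Inputs and outputs belonging to different copies differ on $O$, so (P2) persists too.

In both cases we now have $(u^2-1)\binom{|O|}{j-3}$ stages, each with at most 18 rankings. Number them from 1, and let $z^i$ be the sum of the relay vectors of stage $i$. Then $\Phi z^i=2\delta_{E_i}-\delta_{E_{i-1}}$, where $E_0$ is the first input and $E_i$ is the last output of stage $i$.

*Step 3 (Closing the Ladder).* Keep the first $L$ stages, and delete the output of each of the last two relays. These relays now have $t=1$, which removes four rankings and gives $\Phi z^L=-\delta_{E_{L-1}}$. Set

$$v=\sum_{i=1}^L2^{i-L}z^i,\qquad E=E_0.$$

The flows telescope to $-2^{1-L}\delta_E$. Also $\mathbf 1^\top v=0$ and $\|v\|_1\le18\cdot2$, and the last stage contains a coordinate equal to 1. This proves (3). The ranking $\xi_1$ of the first relay begins with $E^-$, and every ranking ends in $n$.

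*Step 4 (Injectivity).* Suppose $w\ne0$ and $\Phi w=0$. By (P1) and Lemma 2, $w$ is a combination of relay vectors. Consider the earliest relay with a nonzero coefficient. By (P2), its input is neither an input nor an output of any later relay. The swap of that input therefore has a nonzero coefficient in $\Phi w$. This contradicts the independence of swaps. ∎

**Proof of Theorem 2.** Steps 1–3 prove part (a) on $\Pi_n$, Step 4 extends it to $G$, and Step 5 proves part (b).

*Step 1 (Costs).* Let $a,b$ be the last two entries of $E^+$, in that order, and let $Y=E\setminus\{a,b\}$. Add to the ladder a ranking, indexed by 0, that begins with $n,a$. Set $v_0=0$. Only this ranking uses the edge $(\emptyset,n)$, so $\Phi$ remains injective and the instance is identifiable.

In scenario $k$, give the arc in position $t$ the cost

$$\frac t{800n}+\frac9{10}\,\mathbb 1\{t>K\text{ and }k\in\{0,k^*\}\}.$$

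These costs lie in $(0,1)$ and increase strictly with $t$. Let $B_0$ and $B_*$ be the sets of the first $K$ arcs in rankings $0$ and $k^*$. They differ, since only $B_0$ contains $n$. The evader goes beyond position $K$ exactly when its first $K$ arcs are blocked. Hence, for any law $\nu$,

$$r_B^\top\nu=\tfrac9{10}\big(\nu_0\mathbb 1\{B=B_0\}+\nu_{k^*}\mathbb 1\{B=B_*\}\big)+\theta_B(\nu),\qquad0\le\theta_B(\nu)\le\tfrac1{800}.\tag{EC.4}$$

*Step 2 (The Two Laws).* Put $\gamma=1-(1+\|v\|_1)/80$, which exceeds $1/2$, and define

$$p=\frac{v^-}{40}+\frac{e_0}{80}+\frac\gamma m\mathbf 1,\qquad q=\frac{v^+}{40}+\frac{e_0}{80}+\frac\gamma m\mathbf 1.$$

Each of $v^+$ and $v^-$ has mass $\|v\|_1/2$. So $p$ and $q$ are laws, and their coordinates are at least $1/(2m)$.

We have $p_0-p_{k^*}=q_{k^*}-q_0=1/80$. By (EC.4), $B_0$ is uniquely optimal under $p$, and $B_*$ is uniquely optimal under $q$. In both cases all other gaps are at least $9/800-1/800=1/100$.

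*Step 3 (Information).* The swap $\delta_E$ equals $+1$ on $(Y,a)$ and $(Y\cup\{a\},b)$. It equals $-1$ on $(Y,b)$ and $(Y\cup\{b\},a)$. Since $q-p=v/40$, equations (2) and (3) give

$$M_B(q-p)=\begin{cases}\dfrac{2^{-L}}{20}(e_b-e_a),&Y\subseteq B\text{ and }a,b\notin B,\\[4pt]0,&\text{otherwise.}\end{cases}\tag{EC.5}$$

As $a\in B_0$, we get $I_{B_0}(p,q)=0$. Every observable path has probability at least $1/(2m)$ under $q$. The inequality $\mathrm{KL}(P\|Q)\le\sum_x(P_x-Q_x)^2/Q_x$ therefore yields

$$I_B(p,q)\le2\cdot\frac{4^{-L}}{400}\cdot2m=\frac{m\,4^{-L}}{100}.\tag{EC.6}$$

Thus the pair is $(4^L/m)$-hard.

*Step 4 (Transfer to $G$).* By Menger's theorem, some node set $V_0$ contains the source, excludes the sink, and has exactly $n$ outgoing arcs. Label these arcs by $[n]$, and fix $n$ arc-disjoint source–sink paths. Each of these paths uses exactly one cut arc, so none uses an arc entering $V_0$.

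Give the cut arcs the costs of Step 1. Give arcs entering $V_0$ cost 2, and all other arcs cost 0. Call a source–sink path *direct* if it uses no arc entering $V_0$. A direct path has the cost of its single cut arc, which is below 1. Some direct path survives every action, so the evader always takes one.

Let $\phi(B)$ be the set of cut arcs that lie on no direct path avoiding $B$. Each such arc has its disjoint path hit by $B$, so $|\phi(B)|\le K$. If $B$ consists of cut arcs, then $\phi(B)=B$. Thus $\phi$ maps the actions of $G$ onto those of $\Pi_n$.

Under $B$, the evader crosses at the cheapest cut arc outside $\phi(B)$. It uses the surviving direct path of highest priority through that arc, and this path depends only on $B$ and the arc. So $B$ has the same payoff vector as $\phi(B)$ has in $\Pi_n$, and it partitions the scenarios in the same way. Identifiability and all conditions of Definition 1 carry over.

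*Step 5 (Length of the Ladder).* For $n\ge24$, choose

$$j=\min\{K,\lfloor n/2\rfloor-1\},\qquad s=j-3,\qquad u=2\Big\lceil\frac n{12j}\Big\rceil,\qquad t=3u+1.$$

Then $t\le n/(2j)+7\le n/2$. We also have $2s+1\le n-t$. Indeed, if $j\ge n/12$, then $t=7$ and $2j-5\le n-7$. Otherwise $2s+1<n/6$. So Proposition 2 applies with $L=(u^2-1)\binom{n-t}s\ge3$.

These inequalities give $s/(n-t)\le1/2$ and $st/(n-t)\le1+7/2$. Using $1-x\ge4^{-x}$ on $[0,1/2]$, we obtain

$$\binom{n-t}s\Big/\binom ns=\prod_{i=0}^{t-1}\Big(1-\frac s{n-i}\Big)\ge4^{-st/(n-t)}\ge4^{-5}.$$

Furthermore,

$$u^2-1\ge\frac34u^2\ge\frac{(n/j)^2}{48},\qquad\binom n{j-1}\le\frac{n^2}{(j-1)(j-2)}\binom ns\le\frac92\Big(\frac nj\Big)^2\binom ns.$$

Hence $L\ge4^{-5}\binom n{j-1}/216$.

If $j=K$, then $\binom n{j-1}=N$. Otherwise, with $h=\lfloor n/2\rfloor\ge12$,

$$\binom n{j-1}=\binom n{h-2}\ge\frac{h(h-1)}{(h+2)(h+3)}\binom nh\ge\frac N2.$$

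In either case $L\ge10^{-6}N$.

Finally, $f(x)=x\log4-\log(18x+1)$ is convex, with $f(0)=0$ and $f(3)>0$. Therefore $\log(4^L/m)\ge f(L)\ge Lf(3)/3\ge cN$ for an absolute constant $c>0$. Lemma 1 gives the bound on $\Lambda$. ∎

**Proof of Corollary 1.** Since $D\le K^2N/2$, Theorems 1 and 2 give

$$cN-\log10^4\le\log\Lambda(\Pi_n,K)=O(NK^2\log K).$$

For fixed $K$, we have $N=\Theta(n^{K-1})$. In general, $N\ge\binom n2$ tends to infinity, and $N\ge2^{\min\{K-1,\lfloor n/2\rfloor\}}\ge2^{K/2}$. So $K^2\log K=N^{o(1)}$ uniformly in $K$. ∎

**Proof of Corollary 2.** Let $k$ be a ranking that begins with $E^-$, that is, with $Y$ followed by $b,a$. Whenever $Y\subseteq B$, $a,b\notin B$ and scenario $k$ occurs, let the evader take $a$ instead of $b$ with probability $2^{-L}/(20q_k)$. This number is at most $(18L+1)2^{-L}/10\le1$.

By (EC.5), the resulting path law is $M_Bp$ for every $B$. The policy's actions therefore have the same law in both environments. Every action satisfies $\Delta_B(p)+\Delta_B(q)\ge1/100$, so the two expected sums of gaps total at least $T/100$. ∎

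## Appendix D: Proof for Unit Budget

**Proof of Theorem 3.**

*Step 1 (Encoding the Ladder).* Apply Proposition 2 with $j=3$ and budget three, on an auxiliary parallel network large enough for $L$ stages. This gives $m=14L-4\le2^\ell$ rankings, an injective matrix $\Phi$, and a vector $v$ satisfying (3).

At most $m$ edges of each level are used. Assign distinct routes of $C_1$ to the used edges of level 2. Likewise, assign distinct routes of $C_2$ to those of level 1, and distinct routes of $C_3$ to those of level 3. Each ranking then designates one route in each chain. Define

$$p=\frac{v^-}{40}+\frac\gamma m\mathbf 1,\qquad q=\frac{v^+}{40}+\frac\gamma m\mathbf 1,\qquad\gamma=1-\frac{\|v\|_1}{80}>\frac12.$$

*Step 2 (Costs).* Put $\eta=1/800$ and $\theta=\eta+(1-\eta)(p_{k^*}+q_{k^*})/2$. Since $q_{k^*}-p_{k^*}=1/40$, we have $2\eta+1/100\le\theta\le1$.

In scenario $k$, chain arcs on designated routes cost 0 and the other chain arcs cost $\eta$. Add $2\eta$ to both arcs of the first pair of $C_2$, and add $\theta$ to both arcs of the first pair of $C_3$. Arcs $a,b,g$ cost 0. Arc $h$ costs 1 if $k=k^*$ and $\eta$ otherwise.

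The evader's responses are unique, and they give the following payoffs and observations.

| Action | Payoff | Information in the path |
|---|---|---|
| $\emptyset$ | $0$ | the edge of level 2 |
| $\{a\}$ | $2\eta$ | the edge of level 1 |
| $\{b\}$ | $\theta$ | the edge of level 3 |
| $\{g\}$ | the cost of $h$ | the edge of level 2 |
| any other | at most $\eta$ | a function of the edge of level 2 |

For the last row, blocking a designated arc of $C_1$ moves the evader to its parallel arc, at cost $\eta<2\eta$. The remaining actions leave the unblocked shortest path intact.

*Step 3 (Hardness).* Suppose $M_Bw=0$ for all $B$. Then $\Phi w$ vanishes on levels 1, 2 and 3, and by conservation also on level 0. Hence $w=0$, and the instance is identifiable.

Action $\{g\}$ has value $\theta-(1-\eta)/80$ under $p$ and $\theta+(1-\eta)/80$ under $q$. So $\{b\}$ is uniquely optimal under $p$ and $\{g\}$ is uniquely optimal under $q$, with all other gaps at least $1/100$.

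The swap $\delta_E$ vanishes on levels 2 and 3, and it has two entries $\pm1$ on level 1. Thus $M_B(q-p)=0$ unless $B=\{a\}$, in which case it has two nonzero entries $\pm2^{-L}/20$. The estimate (EC.6) applies, and the pair is $(4^L/m)$-hard.

*Step 4 (The Ceiling).* On any network, actions and paths are subsets of $A$. The stacked observation matrix therefore has at most $4^{|A|}$ rows, and identifiability forces $m\le4^{|A|}$. Applying Cramer's rule and Hadamard's inequality to $m$ independent binary rows gives, for every $w\in\mathbb R^m$,

$$\|w\|_1^2\le m^{m+1}\sum_B\|M_Bw\|_1^2.$$

By (EC.3) and Pinsker's inequality, $x_B=2m^{m+1}/\Delta_{\min}(p)^2$ is feasible in (1) whenever $\mathcal Q(p)\ne\emptyset$. Therefore

$$\Delta_{\min}(p)^2\kappa^*(p)\le2|\mathcal B|\,m^{m+1}\le\exp(2^{O(|A|)}).\qquad∎$$
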